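# Weak Stationarity of Lipschitz Functions: the Limiting Subdifferential as a Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an arbitrary locally Lipschitz function $\varphi$ on $\mathbb R^n$, weak inf-stationarity at a point is shown to be equivalent to the failure of a local lower $L^p$ bound, uniform in $h>0$, for the linear operators $u\mapsto u\nabla\varphi+h\nabla u$. The corresponding constants are compared with a sharp exponent. The limiting subdifferential is thus a set of approximate eigenvalues. Two consequences are proved for globally Lipschitz functions bounded below. The first is a necessary and sufficient condition for the measures $e^{-\varphi/h}dx$ to satisfy a Poincaré inequality. The second is a finite-time bound, exponential in $n$, for reaching approximate weak stationarity by the stochastic subgradient method with bounded unbiased gradient estimates and suitably scaled Gaussian noise.

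**Keywords:** nonsmooth analysis, weak stationarity, limiting subdifferential, covering, Hardy inequality, spectral gap, stochastic subgradient method

## 1 Introduction

Kruger [16] asked which points satisfy the necessary conditions of nonconvex subdifferential calculus, and answered with the notion of *weak stationarity*. For a real function, zero belongs to the limiting subdifferential exactly when the nearby points do not admit descent at a uniform rate (see also Kummer [17]). Later work has refined the primal and dual descriptions and carried them to more general settings [3, 7].

Both descriptions test the function at individual points, and the decisive points may form a null set. One might therefore expect that procedures which average gradients, such as integration or stochastic approximation, detect only the convex hull of the limiting subdifferential, that is, the Clarke subdifferential. We show that integral estimates detect the limiting subdifferential itself.

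For a function $\varphi$, Lipschitz near $x^\circ\in\mathbb R^n$, and a number $h>0$, consider the linear operator

$$D_hu=u\nabla\varphi+h\nabla u=he^{-\varphi/h}\,\nabla\big(e^{\varphi/h}u\big). \tag{1}$$

Let $\lambda_p$ be the best constant in the estimate $\|D_hu\|_p\ge\lambda\|u\|_p$, required for all $h>0$ and all $u$ supported near $x^\circ$. Let $\eta$ be the distance from zero to the limiting subdifferential at $x^\circ$, and let $l$ be the Lipschitz modulus there. Our main result, Theorem 1, says that for $1\le p<\infty$ one has $\lambda_p=0$ if $\eta=0$, and otherwise

$$55^{-n/p}\Big(\frac{\eta}{pl}\Big)^{(n-1)/p}\eta\ \le\ \lambda_p\ \le\ \eta .$$

The exponent $(n-1)/p$ is sharp. No regularity, definability or genericity is assumed. The lower bound comes from the primal description in [16], and the upper bound from the dual one.

The operator (1) is Witten's deformed differential [25] acting on functions. For analytic or polynomial $\varphi$, estimates for it are known to be related to the absence of local minima; see Maire [20] and Helffer and Nier [14]. Its $L^1$ bound is a restricted Cheeger constant, which Zhang, Liang and Charikar [27] estimated for functions close to smooth ones. Chewi and Stromme [5] identified a low-temperature logarithmic Sobolev constant of a smooth function with its Polyak–Łojasiewicz constant. When $\varphi$ is $C^1$, integration by parts gives $\lambda_p=|\nabla\varphi(x^\circ)|$. For Lipschitz $\varphi$, integration by parts in a fixed direction only bounds $\lambda_p$ below by the distance from zero to the Clarke subdifferential. We know of no earlier spectral characterization of the limiting subdifferential.

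The first consequence concerns Poincaré inequalities. An explicit criterion is known on the line [22]. In higher dimensions there are sufficient drift conditions [1] and characterizations by Lyapunov functions or hitting times [4]. For Lipschitz potentials, Theorem 3 gives a necessary and sufficient condition that uses only values of the potential. It does not depend on the temperature $h$.

The second consequence concerns algorithms. On definable Lipschitz functions, bounded runs of the stochastic subgradient method accumulate at Clarke stationary points [10]. With bounded noise these need not be weakly stationary [18]. Avoidance of certain such points, for definable functions with an active manifold, is studied in [19, 24]. On general Lipschitz functions, subgradient dynamics can fail even to approach Clarke stationary points [8]. Dimension-free guarantees for this class, such as those of [26], concern the convex hull of nearby subgradients. Theorem 4 removes the convex hull, for every Lipschitz function and for the plain method with added Gaussian noise. The price is exponential dependence on the dimension, which is unavoidable by a theorem of Kornowski and Shamir [15].

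Section 2 recalls the definitions. The main theorem is proved in Section 3 and applied to mappings and sets systems in Section 4. Sections 5 and 6 contain the two consequences. The examples in Section 7 show that the exponent is sharp and that Hölder continuity is not enough.

The Euclidean norm is denoted $|\cdot|$, and the norm of $L^p(\mathbb R^n)$ is denoted $\|\cdot\|_p$. Always $1\le p<\infty$. The closed ball with center $x$ and radius $\rho$ is $B_\rho(x)$, and $B_\rho=B_\rho(0)$. The volume of $B_1\subset\mathbb R^n$ is $\omega_n$. We write $a_+=\max(a,0)$, and $\mathrm{Lip}_c(U)$ for the set of Lipschitz functions on $\mathbb R^n$ with compact support in $U$. Gradients of Lipschitz functions are understood almost everywhere.

## 2 Subdifferentials and weak inf-stationarity

Let $\varphi$ be continuous near $x^\circ\in\mathbb R^n$. Its *Fréchet*, *strict $\delta$-* and *limiting subdifferentials* are

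$$\partial\varphi(x)=\Big\{x^*:\ \liminf_{z\to x}\frac{\varphi(z)-\varphi(x)-\langle x^*,z-x\rangle}{|z-x|}\ge0\Big\},$$

$$\hat\partial_\delta\varphi(x^\circ)=\bigcup_{x\in B_\delta(x^\circ)}\partial\varphi(x),\qquad \bar\partial\varphi(x^\circ)=\bigcap_{\delta>0}\operatorname{cl}\hat\partial_\delta\varphi(x^\circ).$$

In [16] the union is also restricted by $|\varphi(x)-\varphi(x^\circ)|\le\delta$. For Lipschitz functions the two versions contain each other after a rescaling of $\delta$.

We use the following constants from [16]:

$$\theta_\rho[\varphi](x)=\min_{B_\rho(x)}\varphi-\varphi(x),\qquad \hat\theta[\varphi](x^\circ)=\limsup_{x\to x^\circ,\ \rho\to+0}\frac{\theta_\rho[\varphi](x)}{\rho}, \tag{2}$$

$$\eta[\varphi](x^\circ)=\lim_{\delta\to+0}\inf\{|x^*|:\ x^*\in\hat\partial_\delta\varphi(x^\circ)\}=\operatorname{dist}\big(0,\bar\partial\varphi(x^\circ)\big). \tag{3}$$

**Definition 1** ([16]). The function $\varphi$ is *weakly inf-stationary* at $x^\circ$ if $\hat\theta[\varphi](x^\circ)=0$.

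The relation between (2) and (3) is known. We include the short finite-dimensional proof.

**Proposition 1.** *(a) If $\varphi$ is continuous on $B_\rho(x)$ and $\theta_\rho[\varphi](x)>-c\rho$, then there exist $z$ and $z^*\in\partial\varphi(z)$ with $|z-x|<\rho$ and $|z^*|<c$.*

*(b) $\hat\theta[\varphi](x^\circ)=-\eta[\varphi](x^\circ)$.*

*Proof.* (a) Take $c'\in(0,c)$ with $\theta_\rho[\varphi](x)>-c'\rho$. For small $s>0$ the function $\varphi+c'(|\cdot-x|^2+s^2)^{1/2}$ is smaller at $x$ than on the boundary of $B_\rho(x)$. It therefore has an interior minimizer $z$. The negative gradient of the second summand at $z$ is the required $z^*$.

(b) Part (a) gives $\hat\theta\le-\eta$. The opposite inequality holds because $x^*\in\partial\varphi(x)$ implies $\liminf_{\rho\to+0}\theta_\rho[\varphi](x)/\rho\ge-|x^*|$. □

## 3 A spectral characterization of weak inf-stationarity

Let $\varphi$ be Lipschitz near $x^\circ$. To the primal and dual constants we add a third one:

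$$\lambda_p[\varphi](x^\circ)=\lim_{\delta\to+0}\inf\big\{\|D_hu\|_p:\ h>0,\ u\in\mathrm{Lip}_c(B_\delta(x^\circ)),\ \|u\|_p=1\big\}. \tag{4}$$

The link between (2) and (4) is a weighted Hardy inequality. It needs descent at one scale only.

**Proposition 2.** *Let $\varphi$ be $L$-Lipschitz on $\mathbb R^n$, let $c,\rho,h>0$, and let $0\ne u\in\mathrm{Lip}_c(\mathbb R^n)$. Suppose that*

$$\theta_\rho[\varphi](x)\le-c\rho\quad\text{whenever }\operatorname{dist}(x,\operatorname{supp}u)\le\rho. \tag{5}$$

*Then*

$$c^p\|u\|_p^p\le2\cdot5^n\,n!\,e^{4pL\rho/h}\Big(\frac h{c\rho}\Big)^{n-1}\|D_hu\|_p^p. \tag{6}$$

*In particular, if (5) holds with $\rho=nh/(4pL)$, then*

$$\|D_hu\|_p\ge\kappa_p(c,L)\|u\|_p,\qquad\text{where }\ \kappa_p(c,L)=55^{-n/p}\Big(\frac c{pL}\Big)^{(n-1)/p}c. \tag{7}$$

*Proof.* Dividing $\varphi$, $L$ and $c$ by $h$, we may assume $h=1$. Condition (5) implies $c\le L$. Put $F=|D_1u|$.

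Fix $x$ with $\operatorname{dist}(x,\operatorname{supp}u)\le\rho$. Set $x_0=x$, and let $x_{k+1}$ be a minimizer of $\varphi$ on $B_\rho(x_k)$. Stop at the first index $m$ with $\operatorname{dist}(x_m,\operatorname{supp}u)>\rho$. By (5),

$$\varphi(x_{k+1})\le\varphi(x_k)-c\rho,\qquad k<m.$$

Since $\varphi$ is bounded on bounded sets, $m$ is finite. If $k+2\le j\le m$, then $\varphi(x_j)<\varphi(x_{k+1})=\min_{B_\rho(x_k)}\varphi$. Hence

$$|x_j-x_k|>\rho\qquad\text{whenever }|j-k|\ge2. \tag{8}$$

Let $\gamma:[0,m\rho]\to\mathbb R^n$ be the polygonal path with $\gamma(k\rho)=x_k$, affine between these times. It is $1$-Lipschitz. For $s\in[k\rho,(k+1)\rho]$ we have

$$\varphi(\gamma(s))\le\varphi(x_{k+1})+L\rho\le\varphi(x)-cs+L\rho .$$

Consequently,

$$\varphi(\gamma(s)+y)-\varphi(x+y)\le3L\rho-cs,\qquad y\in B_\rho. \tag{9}$$

Next we estimate the time which $\gamma$ spends in a ball $B_\rho(w)$. If $\gamma(s)\in B_\rho(w)$ with $s\in[k\rho,(k+1)\rho]$, then $x_k\in B_{2\rho}(w)$. By (8) and comparison of volumes, this happens for at most $5^n$ indices $k$ of each parity. Every such $s$ also satisfies $s\ge|w-x|-\rho$. Thus

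$$\int_{\{s:\ \gamma(s)\in B_\rho(w)\}}e^{-cs}\,ds\le2\cdot5^n\rho\,e^{c\rho}e^{-c|w-x|}. \tag{10}$$

For $y\in B_\rho$ the function $e^\varphi u$ vanishes at $x_m+y$. The norm of its gradient is $e^\varphi F$. By the Fubini theorem, for almost all $y$ this gradient exists at $\gamma(s)+y$ for almost all $s$. Integrating along $\gamma+y$ and using (9), we obtain

$$|u(x+y)|\le e^{3L\rho}\int_0^{m\rho}e^{-cs}F(\gamma(s)+y)\,ds .$$

The Hölder inequality gives

$$|u(x+y)|^p\le e^{3pL\rho}c^{1-p}\int_0^{m\rho}e^{-cs}F(\gamma(s)+y)^p\,ds .$$

Integrate over $y\in B_\rho$, substitute $w=\gamma(s)+y$, and apply (10):

$$\int_{B_\rho(x)}|u|^p\le2\cdot5^n\rho\,e^{4pL\rho}c^{1-p}\int e^{-c|w-x|}F(w)^p\,dw. \tag{11}$$

The path no longer appears in (11). For the remaining points $x$ the left-hand side is zero, so (11) holds on all of $\mathbb R^n$. Integrate it in $x$. The left-hand side becomes $\omega_n\rho^n\|u\|_p^p$, while $\int e^{-c|x|}dx=n!\,\omega_nc^{-n}$. This proves (6).

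For $\rho=nh/(4pL)$, the inequality $n!\le n^{n-1}$ bounds the coefficient in (6) by $2(5e)^n(4pL/c)^{n-1}\le55^n(pL/c)^{n-1}$. This gives (7). □

*Remark 1.* Integrating along paths and estimating their overlap is a classical device. It is used for Markov chains [11], for irregular domains [13], and with descent curves in [20]. Here the paths starting from different points may merge, and no regular descent field is assumed. The overlap is controlled by (8), which follows from choosing exact minimizers in the definition of $\theta_\rho$.

**Proposition 3.** *Let $\varphi$ be $L$-Lipschitz on $B_R(x^\circ)$ and let $c>0$. Suppose that $\theta_\rho[\varphi](x)\le-c\rho$ whenever $B_\rho(x)\subset B_R(x^\circ)$. Then (7) holds for all $h>0$ and all $u\in\mathrm{Lip}_c(B_\delta(x^\circ))$, where $\delta=R/(2n+1)$.*

*Proof.* Extend $\varphi$ from the ball to an $L$-Lipschitz function on $\mathbb R^n$. If $h<4L\delta$, then $\rho=nh/(4pL)$ satisfies $\delta+2\rho\le R$, and Proposition 2 applies. If $h\ge4L\delta$, the elementary inequality $\|u\|_p\le2\delta\|\nabla u\|_p$ gives

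$$\|D_hu\|_p\ge\Big(\frac h{2\delta}-L\Big)\|u\|_p\ge L\|u\|_p .$$

It remains to note that $\kappa_p(c,L)\le c\le L$. □

**Theorem 1.** *Let $\varphi$ be Lipschitz near $x^\circ\in\mathbb R^n$. Let $l$ be the infimum of its Lipschitz constants on neighborhoods of $x^\circ$, and put $\eta=\eta[\varphi](x^\circ)$.*

*(a) $\lambda_p[\varphi](x^\circ)\le\eta$.*

*(b) If $\eta>0$, then*

$$\lambda_p[\varphi](x^\circ)\ge55^{-n/p}\Big(\frac\eta{pl}\Big)^{(n-1)/p}\eta. \tag{12}$$

*Thus, for each $p$, the function $\varphi$ is weakly inf-stationary at $x^\circ$ if and only if $\lambda_p[\varphi](x^\circ)=0$. Moreover, $\lambda_p[\varphi](x^\circ)\to\eta$ as $p\to\infty$.*

*Proof.* (a) Fix $\varepsilon>0$ and a small $\delta>0$. Choose $x\in B_{\delta/2}(x^\circ)$ and $x^*\in\partial\varphi(x)$ with $|x^*|\le\eta+\varepsilon$. Put

$$w(z)=\varphi(z)-\varphi(x)-\langle x^*,z-x\rangle+2\varepsilon|z-x| .$$

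There exist $\rho\in(0,\delta/2)$ and $M>0$ such that $\varepsilon|z-x|\le w(z)\le M|z-x|$ on $B_\rho(x)$. Take $\chi\in\mathrm{Lip}_c(B_\rho(x))$ equal to $1$ on $B_{\rho/2}(x)$, and set $u_h=\chi e^{-w/h}$. Then

$$D_hu_h=u_h\big(x^*-2\varepsilon\nabla|\cdot-x|\big)+he^{-w/h}\nabla\chi .$$

As $h\to0$, the norm of the last term is $O(e^{-\varepsilon\rho/(2h)})$. On the other hand, $u_h\ge e^{-M}$ on $B_h(x)$, so $\|u_h\|_p\ge e^{-M}(\omega_nh^n)^{1/p}$. Hence

$$\limsup_{h\to+0}\|D_hu_h\|_p/\|u_h\|_p\le\eta+3\varepsilon, \tag{13}$$

which proves (a).

(b) Take $0<c<\eta$ and $L>l$. By Proposition 1(a), the assumptions of Proposition 3 hold for small $R$. Thus $\lambda_p[\varphi](x^\circ)\ge\kappa_p(c,L)$. Let $c\to\eta$ and $L\to l$.

The last assertions follow from (a), (b) and Proposition 1(b). □

Applying the theorem to $\varphi-\langle x^*,\cdot\rangle$ describes the whole limiting subdifferential.

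**Corollary 1.1.** *Let $\varphi$ be Lipschitz near $x^\circ$. Then $x^*\in\bar\partial\varphi(x^\circ)$ if and only if there exist $h_k>0$, $\delta_k\to0$ and $u_k\in\mathrm{Lip}_c(B_{\delta_k}(x^\circ))$ such that*

$$\|u_k\|_p=1,\qquad\|D_{h_k}u_k-u_kx^*\|_p\to0 .$$

*Remark 2.* The limiting subgradients are therefore the real joint approximate eigenvalues of the operators $h\partial_j+\partial_j\varphi$, $j=1,\dots,n$, localized at $x^\circ$. For $p=2$ one has $\int uD_hu=\int u^2\nabla\varphi$. By the gradient formula [6, Theorem 2.5.1], the limits of these vectors, for normalized $u$ with supports shrinking to $x^\circ$, form the Clarke subdifferential. So the limiting subdifferential plays the role of the spectrum, and the Clarke subdifferential that of the numerical range.

The case $p=2$ concerns the Langevin diffusion $dX=-\nabla\varphi(X)\,dt+\sqrt{2h}\,dW$. Its principal Dirichlet eigenvalue in $B_\delta(x^\circ)$ is

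$$\Lambda_h(\delta)=\inf_{0\ne g\in\mathrm{Lip}_c(B_\delta(x^\circ))}\frac{h\int|\nabla g|^2e^{-\varphi/h}}{\int g^2e^{-\varphi/h}} .$$

**Corollary 1.2.** *Let $\varphi$ be Lipschitz near $x^\circ$ and let $\delta>0$ be sufficiently small. If $\varphi$ is weakly inf-stationary at $x^\circ$, then $h\Lambda_h(\delta)\to0$ as $h\to0$. Otherwise $\inf_{h>0}h\Lambda_h(\delta)>0$.*

*Proof.* The substitution $g=ue^{\varphi/(2h)}$ gives $4h\Lambda_h(\delta)=\inf_u\|D_{2h}u\|_2^2/\|u\|_2^2$. Apply (13) and (12). □

The case $p=1$ gives a substitute for a common descent direction.

**Corollary 1.3.** *A function $\varphi$, Lipschitz near $x^\circ$, is not weakly inf-stationary at $x^\circ$ if and only if there exist $\kappa,\delta>0$ with the following property. For every $h>0$, some measurable vector field $V$ with $|V|\le1$ satisfies*

$$\langle V,\nabla\varphi\rangle-h\operatorname{div}V=-\kappa ,$$

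*in the sense that $\int\langle V,D_hu\rangle=-\kappa\int u$ for all $u\in\mathrm{Lip}_c(B_\delta(x^\circ))$.*

*Proof.* If $\|D_hu\|_1\ge\kappa\|u\|_1$ for all such $u$, then $D_hu\mapsto-\kappa\int u$ is a linear functional of norm at most one on a subspace of $L^1(\mathbb R^n;\mathbb R^n)$. The Hahn–Banach theorem provides $V$. Conversely, testing the identity with $|u|$ gives $\kappa\|u\|_1\le\|D_hu\|_1$. Apply Theorem 1. □

## 4 Weak stationarity of mappings and sets systems

Let $f:\mathbb R^n\to\mathbb R^m$ be Lipschitz near $x^\circ$. Its covering constant $\hat\theta[f](x^\circ)$ is the supremum of the numbers $c\ge0$ such that

$$B_{c\rho}(f(x))\subset f(B_\rho(x)) \tag{14}$$

for all $x$ near $x^\circ$ and all small $\rho>0$. Weak stationarity of $f$ in the sense of [16] means that this constant is zero. The coderivative criterion and the scalarization formula ([21]; [23, 9.24 and 9.43]) give

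$$\hat\theta[f](x^\circ)=\min_{|y^*|=1}\eta[\langle y^*,f\rangle](x^\circ). \tag{15}$$

Let $\lambda_p[f](x^\circ)$ be the supremum of the numbers $\kappa\ge0$ for which, with some $\delta>0$, the following Carleman estimate holds:

$$\kappa|\tau|\,\big\|e^{-\langle\tau,f\rangle}g\big\|_p\le\big\|e^{-\langle\tau,f\rangle}\nabla g\big\|_p,\qquad\tau\in\mathbb R^m,\quad g\in\mathrm{Lip}_c(B_\delta(x^\circ)). \tag{16}$$

**Theorem 2.** *Let $f$ be Lipschitz near $x^\circ$ with modulus $l$, and put $\hat\theta=\hat\theta[f](x^\circ)$.*

*(a) $\lambda_p[f](x^\circ)\le\hat\theta$.*

*(b) If $\hat\theta>0$, then $\lambda_p[f](x^\circ)\ge\kappa_p(\hat\theta,l)$.*

*Thus $f$ is metrically regular near $x^\circ$ if and only if (16) holds with some $\kappa,\delta>0$.*

*Proof.* Write $\tau=y^*/h$ with $|y^*|=1$, and put $\varphi=\langle y^*,f\rangle$ and $u=e^{-\varphi/h}g$. Then (16) reads $\kappa\|u\|_p\le\|D_hu\|_p$. Hence (a) follows from Theorem 1(a) and (15).

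Take $0<c<\hat\theta$ and $L>l$. Inclusion (14) implies $\theta_\rho[\langle y^*,f\rangle](x)\le-c\rho$ for every unit vector $y^*$. So Proposition 3 applies with a radius $R$ independent of $y^*$. Letting $c\to\hat\theta$ and $L\to l$ proves (b). □

Arbitrary closed sets can be treated through their distance functions $d_\Omega$. Weak stationarity is understood below as in [16, Definitions 3 and 7].

**Proposition 4.** *(a) Closed sets $\Omega_1,\dots,\Omega_m\subset\mathbb R^n$, $m\ge2$, form a weakly stationary system at a common point $x^\circ$ if and only if there exist $x_1^*,\dots,x_m^*$ such that*

$$\sum_i x_i^*=0,\qquad\sum_i|x_i^*|=1,\qquad\lambda_p[d_{\Omega_i}-\langle x_i^*,\cdot\rangle](x^\circ)=0\ \text{ for all }i .$$

*(b) A mapping $F:\mathbb R^n\rightrightarrows\mathbb R^m$ with closed graph is weakly stationary at $(x^\circ,y^\circ)\in\operatorname{gph}F$ if and only if $\lambda_p[d_{\operatorname{gph}F}-\langle(0,y^*),\cdot\rangle](x^\circ,y^\circ)=0$ for some unit vector $y^*$.*

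*Proof.* Let $\bar N$ denote the limiting normal cone. By [16, Corollaries 1.1 and 2.1] and compactness of the unit sphere, weak stationarity in (a) is equivalent to the existence of $x_i^*\in\bar N(x^\circ|\Omega_i)$ satisfying the first two equalities. In (b) it is equivalent to the existence of a unit normal $(0,y^*)\in\bar N(x^\circ,y^\circ|\operatorname{gph}F)$. For a closed set $\Omega$ and $z\in\Omega$ one has $\bar\partial d_\Omega(z)=\bar N(z|\Omega)\cap B_1$ [23, Example 8.53]. Apply Theorem 1. □

## 5 The spectral gap

Proposition 2 can also be used at a large scale. If $e^{-\varphi/h}$ is integrable, let $\mu_h$ be the probability measure with density proportional to it. This measure satisfies the *$L^p$ Poincaré inequality* if, for some $C$ and all Lipschitz functions $g$,

$$\inf_{a\in\mathbb R}\|g-a\|_{L^p(\mu_h)}\le C\|\nabla g\|_{L^p(\mu_h)}. \tag{17}$$

For $p=2$ this is the spectral gap of the Langevin diffusion. For $p=1$ it is Cheeger's isoperimetric inequality.

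**Theorem 3.** *Let $\varphi$ be Lipschitz on $\mathbb R^n$ and bounded below. The following conditions are equivalent:*

*(a) $\limsup_{|x|\to\infty}\theta_\rho[\varphi](x)<0$ for some $\rho>0$;*

*(b) for all $h>0$ and all $p\in[1,\infty)$, the function $e^{-\varphi/h}$ is integrable and (17) holds;*

*(c) the same is true for some $h>0$ and some $p\in[1,\infty)$.*

*Proof.* (a) ⇒ (b). Choose $c,R>0$ such that $\theta_\rho[\varphi](x)\le-c\rho$ for $|x|\ge R$. Start from such a point $x$ and minimize successively over balls of radius $\rho$. Since $\varphi$ is bounded below, the sequence enters $B_R$. This takes at least $(|x|-R)/\rho$ steps, so

$$\varphi(x)\ge\inf\varphi+c(|x|-R).$$

Thus $\mu_h$ is defined and has moments of all orders.

Put $U=B_{R+\rho+1}$, and let $a$ be the Lebesgue mean of $g$ over $U$. Let $\chi(x)=\min(1,(|x|-R-\rho)_+)$. Apply (6), with $ph$ in place of $h$, to

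$$u=\chi_j\chi\,(g-a)e^{-\varphi/(ph)},\qquad\chi_j(x)=\min(1,(j-|x|)_+).$$

Letting $j\to\infty$ gives, with $C'$ independent of $g$,

$$\int|\chi(g-a)|^pd\mu_h\le C'\int|\nabla g|^pd\mu_h+C'\int_U|g-a|^pd\mu_h .$$

On $U$ the density of $\mu_h$ is bounded above and away from zero. The classical Poincaré inequality therefore bounds $\int_U|g-a|^pd\mu_h$ by a multiple of $\int|\nabla g|^pd\mu_h$. Since $\chi=1$ outside $U$, (17) follows.

(b) ⇒ (c) is trivial.

(c) ⇒ (a). Suppose that (a) fails. Then there are points $x_k$ with $|x_k|\ge2k$ and $\varphi\ge\varphi(x_k)-1$ on $B_k(x_k)$. If $L$ is a Lipschitz constant of $\varphi$, then

$$\mu_h(B_k(x_k))\le k^ne^{(1+L)/h}\mu_h(B_1(x_k)). \tag{18}$$

Fix $s>0$ and put $g_k=(e^{-s|\cdot-x_k|}-e^{-sk})_+$. All norms below are those of $L^p(\mu_h)$. For large $k$ we have $g_k\ge e^{-s}/2$ on $B_1(x_k)$. Together with (18), this gives

$$\|\nabla g_k\|\le s\|g_k\|+se^{-sk}\mu_h(B_k(x_k))^{1/p}\le2s\|g_k\|$$

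for large $k$. The function $g_k$ vanishes on $B_k$, whose measure is eventually at least $1/2$. Hence $|a|\le2\|g_k-a\|$ and $\|g_k\|\le3\|g_k-a\|$ for every $a$. Now (17) yields $1\le6Cs$, which is false for small $s$. □

In particular, for a Lipschitz potential a spectral gap at one temperature implies a spectral gap at every temperature.

## 6 Weak stationarity and the stochastic subgradient method

Let $\varphi$ be $L$-Lipschitz on $\mathbb R^n$. Fix $x_0\in\mathbb R^n$ and $\alpha,h>0$, and consider the iteration

$$x_{k+1}=x_k-\alpha G_k+\sqrt{2\alpha h}\,\zeta_{k+1}. \tag{19}$$

Here $\zeta_{k+1}$ is a standard Gaussian vector independent of $(x_0,G_0,\dots,x_k,G_k)$. We assume that, almost surely,

$$|G_k|\le L\quad(k\ge0),\qquad\mathbb E(G_k\mid x_k)=\nabla\varphi(x_k)\quad(k\ge1). \tag{20}$$

For $k\ge1$ the vector $x_k$ has a density, so the gradient in (20) exists almost surely.

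These assumptions cover stochastic programs $\varphi(x)=\mathbb Ef(x,\xi)$ with integrands that are $L$-Lipschitz in $x$. One takes $G_k=\nabla_xf(x_k,\xi_k)$ with a fresh sample $\xi_k$, and $G_k=0$ where this gradient does not exist. Then (20) follows from the Rademacher and Fubini theorems.

Put

$$S_\varepsilon=\{x:\ |x^*|<\varepsilon\text{ for some }x^*\in\partial\varphi(x)\}.$$

If $\operatorname{dist}(x,S_\varepsilon)<\delta$, then the strict subdifferential $\hat\partial_\delta\varphi(x)$ itself contains a vector of norm less than $\varepsilon$. The set of weakly inf-stationary points is $\bigcap_{\varepsilon>0}\operatorname{cl}S_\varepsilon$.

**Theorem 4.** *There is an absolute constant $C\ge3$ with the following property. Let $\varphi$ be $L$-Lipschitz on $\mathbb R^n$ and let (19), (20) hold. For $K\ge1$ put $\Delta=(\varphi(x_0)-\mathbb E\varphi(x_K))_+$. Then, for all $\varepsilon\in(0,L]$ and $\delta>0$,*

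$$\frac1K\sum_{k=0}^{K-1}\mathbb P\big(\operatorname{dist}(x_k,S_\varepsilon)\ge\delta\big)\le\Big(\frac{CL}\varepsilon\Big)^{n+1}\left[\Big(\frac h{L\delta}\Big)^2+\Big(\frac{L^2\alpha}h\Big)^{1/5}+\Big(\frac h{L^2\alpha K}\Big)^{1/2}+\frac\Delta{L^2\alpha K}\right]. \tag{21}$$

The proof follows the entropy dissipation argument used for smooth potentials in [2]. Since $\nabla\varphi$ is only measurable, the discretization error has to be controlled by the noise, as in the theory of Euler schemes with irregular drift [9]. We do this by comparison with a Gaussian law over a short time, an idea found in [12]. Proposition 2 then converts small dissipation into approximate weak stationarity.

*Proof.* Replace $x_k$ by $Lx_k/h$ and $\varphi$ by $\varphi(h\,\cdot/L)/h$. This replaces $\alpha,\delta,\varepsilon,\Delta$ by $L^2\alpha/h$, $L\delta/h$, $\varepsilon/L$, $\Delta/h$. So we may assume $h=L=1$. Put $T=\alpha K$. We may also assume that

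$$\alpha\le1,\qquad T\ge2,\qquad\delta\ge2n,$$

since otherwise the right-hand side of (21) is at least one.

Let $\zeta$ be a standard Gaussian vector independent of the iteration. For random vectors $X,Y$, let $\mathrm{KL}(X\|Y)$ be the relative entropy of their laws and $d(X,Y)$ the total variation norm of the difference of their laws. Pinsker's inequality reads $d\le\sqrt{2\,\mathrm{KL}}$.

Given the previous iterates, each increment in (19) has a law which is a mixture of the laws $N(-\alpha G,2\alpha I)$ with $|G|\le1$. By convexity, its relative entropy with respect to $N(0,2\alpha I)$ is at most $\alpha/4$. The chain rule and the data processing inequality give

$$\mathrm{KL}\big(x_k\,\big\|\,x_{k-j}+\sqrt{2j\alpha}\,\zeta\big)\le j\alpha/4,\qquad1\le j\le k. \tag{22}$$

*Step 1: dissipation.* Put $r=\alpha^{2/5}$ and $\varphi_r(y)=\mathbb E\varphi(y-r\zeta)$. Then

$$|\varphi_r-\varphi|\le\sqrt n,\qquad\nabla\varphi_r(y)=\mathbb E\nabla\varphi(y-r\zeta).$$

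For $t=k\alpha+s$ with $0\le s\le\alpha$, let $m_t$ be the density of

$$Y_t=x_k-sG_k+\sqrt{r^2+2s}\,\zeta .$$

The two definitions of $m_t$ at each grid time agree. Differentiating the Gaussian kernel shows that, between grid times,

$$\partial_tm_t=\operatorname{div}(\nabla m_t+m_tb_t),\qquad b_t(y)=\mathbb E(G_k\mid Y_t=y).$$

Define

$$\Phi(t)=\int(\varphi_r+\log m_t)\,m_t,\qquad J(t)=\int|\nabla\varphi_r+\nabla\log m_t|^2m_t,\qquad E(t)=\int|b_t-\nabla\varphi_r|^2m_t .$$

Each $m_t$ is the convolution of a law with Gaussian tails and a Gaussian kernel of variance at least $r^2$. This justifies differentiation under the integral sign and integration by parts. We obtain

$$\Phi'(t)=-J(t)-\int\langle\nabla\varphi_r+\nabla\log m_t,\ b_t-\nabla\varphi_r\rangle\,m_t\le-\tfrac12J(t)+\tfrac12E(t). \tag{23}$$

Let $k_1=\lceil1/\alpha\rceil$ and $t_1=k_1\alpha\in[1,2]$. By (22) with $j=k=k_1$, the relative entropy of $m_{t_1}$ with respect to $N(x_0,(2t_1+r^2)I)$ is at most $1/2$. This Gaussian density does not exceed one, so $\int m_{t_1}\log m_{t_1}\le1/2$. Also $\mathbb E|x_{k_1}-x_0|\le2+2\sqrt n$. Hence

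$$\Phi(t_1)\le\varphi(x_0)+7n .$$

Next, $\mathbb E|Y_T-x_0|^2\le2n(T+1)^2$. The Gaussian law maximizes entropy for a given second moment, so

$$\Phi(T)\ge\mathbb E\varphi(x_K)-2\sqrt n-n\log(6(T+1)).$$

Since $T\ge2$, the last two inequalities imply

$$\Phi(t_1)-\Phi(T)\le\Delta+9n\sqrt T. \tag{24}$$

*Step 2: the discretization error.* We claim that

$$E(t)\le19\sqrt n\,\alpha^{1/5}\qquad\text{for }t=k\alpha+s,\quad k\ge k_1. \tag{25}$$

Put $v=b_t-\nabla\varphi_r$. Then $|v|\le2$ and

$$E(t)=\mathbb E\langle G_k-\nabla\varphi_r(Y_t),v(Y_t)\rangle .$$

The expression under the expectation is at most $4$ in absolute value. Given $(x_k,G_k)$, the vectors $Y_t$ and $x_k+r\zeta$ are Gaussian, with relative entropy at most

$$\frac{\alpha^2}{2r^2}+\frac{n\alpha^2}{r^4}\le\frac{3n}2\alpha^{2/5}.$$

So replacing $Y_t$ by $x_k+r\zeta$ changes the expectation by at most $4\sqrt{3n}\,\alpha^{1/5}$. After this replacement, (20) allows us to substitute $\nabla\varphi(x_k)$ for $G_k$. Thus

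$$E(t)\le\mathbb EH(x_k+r\zeta,\zeta)+4\sqrt{3n}\,\alpha^{1/5}, \tag{26}$$

where $H(y,z)=\langle\nabla\varphi(y-rz)-\nabla\varphi_r(y),v(y)\rangle$, and $\nabla\varphi$ is set to zero where it does not exist. We have $|H|\le4$ and $\mathbb EH(y,\zeta)=0$ for every $y$. In particular, $\mathbb EH(x_k,\zeta)=0$.

Take $j=\lceil\alpha^{-3/5}\rceil\le k_1$, so that $r\le j\alpha\le2r$. Put $Z=x_{k-j}+\sqrt{2j\alpha}\,\zeta$. By (22), $d(x_k,Z)\le\sqrt r$. For fixed $w\in\mathbb R^n$, Pinsker's inequality for Gaussian laws gives $d(Z+w,Z)\le|w|/\sqrt r$. Therefore

$$d(x_k+w,x_k)\le2\sqrt r+|w|/\sqrt r .$$

Conditioning on $\zeta$ and using this estimate with $w=r\zeta$, we obtain

$$\big|\mathbb EH(x_k+r\zeta,\zeta)-\mathbb EH(x_k,\zeta)\big|\le4(2+\sqrt n)\sqrt r\le12\sqrt n\,\alpha^{1/5}.$$

Together with (26), this proves (25). Combining (23)–(25) gives

$$\frac1T\int_{t_1}^TJ(t)\,dt\le\frac{2\Delta}T+\frac{18n}{\sqrt T}+19\sqrt n\,\alpha^{1/5}. \tag{27}$$

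*Step 3: the Hardy inequality.* Put

$$\chi=\min\big(1,(4\operatorname{dist}(\cdot,S_\varepsilon)/\delta-1)_+\big),$$

with $\chi=1$ if $S_\varepsilon$ is empty. The support of $\chi$ is at distance at least $\delta/4\ge n/2$ from $S_\varepsilon$. By Proposition 1(a), condition (5) holds with $c=\varepsilon$ and $\rho=n/4$ for all $u\in\mathrm{Lip}_c(\operatorname{supp}\chi)$.

Apply (7) with $p=2$ and with the parameter of the operator equal to $2$. By (1), the result compares $\int g^2e^{-\varphi}$ with $\int|\nabla g|^2e^{-\varphi}$. Replacing $\varphi$ by $\varphi_r$ changes each integral by a factor of at most $e^{\sqrt n}$. Hence, for all $u\in\mathrm{Lip}_c(\operatorname{supp}\chi)$,

$$\|u\|_2^2\le M\|u\nabla\varphi_r+2\nabla u\|_2^2,\qquad M=e^{2\sqrt n}\,55^n\,2^{n-1}\varepsilon^{-n-1}.$$

The function $\sqrt{m_t}$ is smooth and belongs to $W^{1,2}(\mathbb R^n)$. After a cutoff at infinity we may therefore take $u=\chi\sqrt{m_t}$. Since $|\nabla\chi|\le4/\delta$, this gives

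$$\int\chi^2m_t\le M\big(2J(t)+128/\delta^2\big).$$

If $\operatorname{dist}(x_k,S_\varepsilon)\ge\delta$, then either $\chi(Y_t)=1$ or $|Y_t-x_k|>\delta/2$. Also $\mathbb E|Y_t-x_k|^2\le4n$. Thus, for $k\alpha\le t\le(k+1)\alpha$,

$$\mathbb P\big(\operatorname{dist}(x_k,S_\varepsilon)\ge\delta\big)\le M\big(2J(t)+128/\delta^2\big)+16n/\delta^2 .$$

Integrate over $[t_1,T]$, divide by $T$, and use (27). The indices $k<k_1$ contribute at most $2/T$ to the average in (21). All factors depending only on $n$ are bounded by $C^{n+1}$ for an absolute constant $C$. This proves (21). □

**Corollary 4.1.** *Under the assumptions of Theorem 4, let $\varphi$ be bounded below. Let $\bar x$ be an iterate whose index is chosen independently and uniformly from $\{0,\dots,K-1\}$.*

*(a) Given $\beta\in(0,1)$, put $q=\frac\beta4\big(\frac\varepsilon{CL}\big)^{n+1}$ and take*

$$h=\sqrt q\,L\delta,\qquad\alpha=\frac{q^5h}{L^2},\qquad K\ge q^{-7}\Big(1+\frac{\varphi(x_0)-\inf\varphi}{L\delta}\Big).$$

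*Then, with probability at least $1-\beta$, the set $\hat\partial_\delta\varphi(\bar x)$ contains a vector of norm less than $\varepsilon$.*

*(b) If $\alpha=K^{-1/2}$ and $h=K^{-1/4}$, then every weak limit point of the laws of $\bar x$ as $K\to\infty$ is concentrated on the weakly inf-stationary points of $\varphi$.*

*Proof.* In (a), each term in the brackets in (21) is at most $q$. In (b), each term tends to zero. So every limit law vanishes on all the open sets $\{x:\operatorname{dist}(x,S_\varepsilon)>\delta\}$. □

*Remark 3.* Kornowski and Shamir [15] proved that, at some fixed accuracy, every algorithm using a local oracle needs a number of queries exponential in $n$ to come close to a point with a small Clarke subgradient. The exponential growth in (a) therefore cannot be removed. We do not claim that the powers in (a) are optimal, or that (19) is faster than an exhaustive local search using function values.

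Weak inf-stationarity is also the exact obstruction to descent of the method. Call a sequence of runs of (19), (20), with the same $\varphi$ and $L$, *localized at $x^\circ$* if

$$x_0\to x^\circ,\qquad\alpha K\to0,\qquad h/(\alpha K)\to0,\qquad\alpha/h\to0 .$$

Its *rate* is $\limsup\,(\mathbb E\varphi(x_K)-\varphi(x_0))/(\alpha K)$.

**Corollary 4.2.** *Let $\varphi$ be $L$-Lipschitz on $\mathbb R^n$ and put $\eta=\eta[\varphi](x^\circ)$. Then $\varphi$ is weakly inf-stationary at $x^\circ$ if and only if some sequence of runs localized at $x^\circ$ has a nonnegative rate. Otherwise every such sequence has rate at most $-L^2(\eta/(CL))^{n+1}$.*

*Proof.* For $k\le K$ we have

$$\big(\mathbb E|x_k-x_0|^2\big)^{1/2}\le L\alpha K+\sqrt{2nh\alpha K}. \tag{28}$$

Suppose that $\eta>0$. Take $\varepsilon\in(0,\eta)$ and $\delta>0$ with $\operatorname{dist}(x^\circ,S_\varepsilon)\ge2\delta$. Along a localized sequence, (28) shows that the left-hand side of (21) tends to one. The first three terms in the brackets tend to zero. Hence $\liminf\Delta/(\alpha K)\ge L^2(\varepsilon/(CL))^{n+1}$. Let $\varepsilon\to\eta$.

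Suppose that $\eta=0$. By (3) and the Lipschitz property, there exist $z_i\to x^\circ$, $\varepsilon_i\to+0$ and $M_i>0$ such that

$$\varphi(z)\ge\varphi(z_i)-\varepsilon_i|z-z_i|-M_i|z-z_i|^2,\qquad z\in\mathbb R^n .$$

Choose integers $j_i\to\infty$ with $M_i/j_i\to0$. The runs with $x_0=z_i$, $\alpha=j_i^{-3}$, $h=j_i^{-2}$ and $K=j_i^2$ are localized at $x^\circ$. By (28), their rate is nonnegative. □

## 7 Examples

Let $n\ge2$ and write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$. Both examples consist of a wide basin that drains through a narrow valley. They are analogues of the room-and-corridor domains used in the theory of Sobolev inequalities (see [13]).

**1. The exponent in Theorem 1 is sharp.** For $0<c\le1$ put

$$\varphi(t,y)=ct+(|y|-t_+)_+ .$$

The Lipschitz modulus at zero lies between $1$ and $3$. Every point has a descent direction:

- If $|y|>t_+$, decreasing $|y|$ gives descent at rate $1$.
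- If $t>0$ and $|y|\le t$, moving toward the origin gives rate at least $c/\sqrt2$.
- If $t\le0$ and $y=0$, decreasing $t$ gives rate $c$.

Inside the cone $|y|<t$ the gradient equals $(c,0)$. Hence

$$c/\sqrt2\le\eta[\varphi](0)\le c .$$

The gradients $(c-1,\pm v)$, $|v|=1$, also occur near the origin. So the origin is Clarke stationary, although it is not weakly inf-stationary.

Take $u=g(t)e^{-\varphi}$ with $g(t)=\min(1,(1+ct)_+)$. Integration over the cone gives

$$\|u\|_p^p\ge\omega_{n-1}(n-1)!\,(pc)^{-n},$$

while

$$\|D_1u\|_p^p=c^p\int_{-1/c}^0e^{-pct}dt\int e^{-p|y|}dy\le e^pc^{p-1}\omega_{n-1}(n-1)!\,p^{-n}.$$

The function $u$ decays exponentially. It can therefore be cut off at infinity with an arbitrarily small change in these norms. Since $\varphi$ is positively homogeneous, $D_h[u(\cdot/h)]=(D_1u)(\cdot/h)$, and rescaling moves the support into any neighborhood of zero. Consequently,

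$$\lambda_p[\varphi](0)\le e\,c^{1+(n-1)/p}.$$

Letting $c\to0$ shows that the exponent $(n-1)/p$ in (12) cannot be decreased, whatever constant depending on $n$ and $p$ is used. For fixed $c<1$ and $p$, the constant $\lambda_p[\varphi](0)$ decays exponentially with the dimension.

**2. Hölder continuity is not enough.** For $0<\sigma<1$ put

$$\varphi(t,y)=t+(|y|-t_+)_+^{\sigma}.$$

The same descent directions show that $\eta[\varphi](0)\ge1/\sqrt2$. Thus $\varphi$ is not weakly inf-stationary at zero. Take $\chi\in\mathrm{Lip}_c(B_\delta)$ equal to $1$ near zero, and put $g_h=\chi\min(1,(1+t/h)_+)$. As $h\to0$, integration over the cone gives

$$\|e^{-\varphi/h}g_h\|_p^p\ge\mathrm{const}\cdot h^n .$$

For small $h$, the function $\varphi$ is bounded below by a positive constant on $\operatorname{supp}\nabla\chi\cap\{t\ge-h\}$. So the term containing $\nabla\chi$ is exponentially small, and

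$$\|he^{-\varphi/h}\nabla g_h\|_p^p=O\big(h^{1+(n-1)/\sigma}\big)=o(h^n).$$

Hence no estimate $\kappa\|e^{-\varphi/h}g\|_p\le\|he^{-\varphi/h}\nabla g\|_p$ with $\kappa>0$ holds uniformly in $h$ on any neighborhood of zero.
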